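# Two Velocities Generically Suffice to Relax a Class of Non-convex Variational Problems

Claude

*Autonomous unpublished manuscript*

The relaxation of $\int_0^T L(t,x,x')\,dt$, $x\in\mathbb R^n$, mixes $n+1$ velocities. Let $L$ be real-analytic, superlinear in $x'$ and concave in $x$ (weaker conditions suffice). Add to it almost any term $\langle c(t),x\rangle+\langle B(t)x,x'\rangle$, where $c$ and the skew-symmetric matrix $B$ are polynomials of degree at most $3n+2$. We prove that every relaxed minimizer can then be obtained by mixing two velocities, whatever the dimension and the boundary data. Without the added term $n+1$ may be needed, and for autonomous $L$ concave in $x$ the sharp bound is $n$.

## INTRODUCTION

Let (P) be the problem of minimizing

$$I(x)=\int_0^T L(t,x(t),x'(t))\,dt$$

among the absolutely continuous $x:[0,T]\to\mathbb R^n$ with $x(0)=a$, $x(T)=b$ and $x'(t)\in\Phi$ a.e. No convexity in $x'$ is assumed. With the same end points, consider also

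$$\text{minimize }\int_0^T\sum_{i=1}^m p_iL(t,x,v_i)\,dt,\qquad x'=\sum_i p_iv_i,\quad p_i\ge0,\quad \sum_i p_i=1,\quad v_i\in\Phi,$$

where $p_i,v_i$ are measurable. The value of this problem is the same for all $m\ge n+1$, and we call its minimizers of finite cost, for such $m$, *relaxed solutions*. The case $m=n+1$ is denoted by (PR′). A velocity $v_i(t)$ is *active* if $p_i(t)>0$.

Under the usual growth conditions, Cellina and Colombo [4] solved (P) for $L=g(t,x)+h(t,x')$ with $g$ concave in $x$. For a general $L$ concave in $x$, Mariconda [12] showed that (P) is solvable exactly when some solution of (PR′) satisfies a condition (C). In the differentiable case, (C) says that the gradients $\delta_i=L_x(t,x,v_i)$ coincide.

These results, like those of [3, 9, 13], tell us when the $n+1$ velocities can be reduced to one. We ask how many are needed when they cannot. Whenever relaxed solutions exist, let $\nu$ be the least integer such that one of them has at most $\nu$ active velocities for a.e. $t$.

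Our answer is that $\nu\le2$ for almost every problem, in the following sense. We assume throughout that $L$ is superlinear in $x'$, and that in $x$ it is $C^1$ and concave or suitably semiconcave.

In Theorem 3, $L$ and $\Phi$ are subanalytic. We add a term $U(t,x)+\langle A(t,x),x'\rangle$ from an explicit finite-dimensional space, and prove that almost every choice gives $\nu\le2$ for all $a,b$ at once. Such a term does not change the non-convexity of $L$. The set of $(t,x,\xi)$ at which the convex envelope requires three or more velocities stays the same, and it may have interior points. The theorem says that minimizers avoid it. The added term can be taken affine in $x$, which preserves concavity. When $\Phi=\mathbb R^n$ and $L$ is differentiable, it can instead be taken independent of $t$.

Theorem 4 treats $C^\infty$ integrands with $\Phi=\mathbb R^n$, using a larger space of perturbations. Theorem 5 is an application to the existence of solutions of (P). Theorem 6 gives $\nu\le n$, with no perturbation, when $L$ is autonomous and concave in $x$. Examples show that the bounds $n+1$, $n$ and $2$ are attained.

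The starting point is that a part of (C) always holds: any three active velocities of a relaxed solution satisfy

$$\langle\delta_2-\delta_1,\,v_3-v_1\rangle=\langle\delta_3-\delta_1,\,v_2-v_1\rangle.\tag{G}$$

This is the form taken here by Goh's condition [10]; see [1] for measurable controls.

The closest earlier result is due to Chitour, Jean and Trélat [6], who built on the transversality method of Bonnard and Kupka [2]. They exclude non-trivial Goh trajectories for generic control-affine systems with at least two controls. Their systems have finitely many vector fields, all of which are perturbed freely. Here the dynamics is fixed, and the active velocities range over a continuum and may be degenerate or non-isolated minimum points. Moreover, Theorem 3 perturbs only the part of $L$ that is affine in the velocity, in the spirit of Mañé's perturbations by potentials [11]. Bounds on the number of atoms of a relaxed control that come from the pointwise form of the Hamiltonian can be found in [14]. No pointwise argument can give Theorem 3.

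## ASSUMPTIONS AND PRELIMINARY RESULTS

**Hypothesis (H).** The set $\Phi\subset\mathbb R^n$ is closed and non-empty. The functions $L$ and $L_x$ are continuous on $[0,T]\times\mathbb R^n\times\Phi$. For every $R$:

1. $L(t,x,\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$ in $\Phi$, uniformly for $t\in[0,T]$ and $|x|\le R$;
2. there is $K$ such that, for $|x|\le R$, $|z|\le1$ and all $t,\xi$,
$$L(t,x+z,\xi)\le L(t,x,\xi)+\langle L_x(t,x,\xi),z\rangle+K\bigl(1+|L(t,x,\xi)|\bigr)|z|^2 .$$

The second condition holds with $K=0$ if $L$ is concave in $x$. Both hold if $\Phi$ is compact and $L$ is $C^2$. For bounded $x$, the first condition bounds $L$ from below. Taking $z=-L_x/|L_x|$ in the second, we obtain

$$|\xi|+|L_x|\le C(1+|L|)\qquad\text{for }|x|\le R.\tag{1}$$

All the perturbations used below preserve (H).

**Hypothesis (S).** For every $R$, the graph of the restriction of $L$ to $\{t\in[0,T],\ |x|\le R,\ \xi\in\Phi,\ |\xi|\le R\}$ is subanalytic.

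This holds, for instance, if $L$ is real-analytic or semialgebraic and $\Phi$ is semialgebraic.

A *decomposition* of $v$ is a finite convex combination $v=\sum\lambda_iv_i$ with $\lambda_i>0$ and $v_i\in\Phi$, repetitions being allowed. It is *optimal* at $(t,x)$ if its cost $\sum\lambda_iL(t,x,v_i)$ is least possible. Adding to $L$ a function affine in $\xi$ does not change the optimal decompositions.

For given $v$ and $v_i$, the admissible non-negative weights form a polytope. The cost is least at a vertex, where the active velocities are affinely independent, and such a vertex can be chosen measurably. This reduces any number of velocities to $n+1$, and collinear velocities to two, without changing $x$ or increasing the cost.

For $y\in\operatorname{co}\Phi$ put

$$\Phi^y=\{\xi\in\Phi:\ y+\varepsilon(y-\xi)\in\operatorname{co}\Phi\ \text{ for some }\varepsilon>0\}.$$

Then $\operatorname{co}\Phi^y$ is the face of $\operatorname{co}\Phi$ that has $y$ in its relative interior. A probability measure on $\Phi$ with barycentre $y$ is carried by $\Phi^y$, as one sees by taking supporting hyperplanes at $y$ and using induction on the dimension. Hence, for $y=(b-a)/T$ and a.e. $t$, the active velocities lie in $\Phi^y$. So do the velocities of every decomposition of $x'(t)$.

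We use two known results. A set is called *definable* if it is globally subanalytic, and a map is definable if its graph is. Compact subanalytic sets are definable.

**Theorem 1** [7]. *Sets described by first-order formulas in definable sets are definable. A definable family of non-empty sets has a definable selection. Given finitely many definable maps on a definable set, the set is a finite union of embedded analytic manifolds on each of which every one of the maps is analytic and of constant rank.*

**Theorem 2** [4; 12, Theorem 2]. *Let $E\subset[0,T]$, $\alpha:E\to[0,1]$ and $f_\pm:E\to[0,\infty)^l$ be measurable, with $f=\alpha f_-+(1-\alpha)f_+$ integrable. Then $\int_Ef=\int_{E_-}f_-+\int_{E_+}f_+$ for some measurable partition $E_-,E_+$ of $E$.*

Lemma 1 contains the conditions of Pontryagin and Goh. We include the proof because our velocities may be unbounded and we need the normal form for all boundary data.

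**Lemma 1.** *Assume* (H). *Let $(x,p_i,v_i)$ be a relaxed solution, and put $\delta_i=L_x(t,x,v_i)$ and $y=(b-a)/T$.*

(i) *There is an absolutely continuous $q$ with $q'=\sum p_i\delta_i$ such that, for a.e. $t$, every active velocity minimizes $L(t,x(t),\xi)-\langle q(t),\xi\rangle$ over $\xi\in\Phi^y$.*

(ii) *For a.e. $t$, any three active velocities satisfy* (G).

**Proof.** In this proof $L$ and $L_x$ are evaluated at $(t,x(t),\xi)$. Let $\mu_t$ be the measure with masses $p_i(t)$ at the points $v_i(t)$. Let $\mathcal M$ be the convex set of all measurable families $\tilde\mu_t$ of probability measures on $\Phi^y$ that have a bounded number of atoms and satisfy $\iint|L|\,d\tilde\mu_t\,dt<\infty$. By (1) we may define

$$P(t)=\int_0^t\sum_ip_i\delta_i\,ds,\qquad J(\tilde\mu)=\iint\bigl(L-\langle P,\xi\rangle\bigr)\,d\tilde\mu_t\,dt.$$

For $\tilde\mu=\mu+\sigma\in\mathcal M$ put

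$$z(t)=\int_0^t\!\!\int\xi\,d\sigma_s\,ds,\qquad Q(\sigma)=\iint\langle L_x,z(t)\rangle\,d\sigma_t\,dt.$$

Suppose that $z(T)=0$ and $|z|\le1$. Comparing $(x,\mu)$ with $(x+z,\tilde\mu)$, using (H) and integrating by parts, we get

$$0\le J(\tilde\mu)-J(\mu)+Q(\sigma)+K\iint(1+|L|)\,|z|^2\,d\tilde\mu_t\,dt.\tag{2}$$

(i) Apply (2) to $\varepsilon\sigma$, divide by $\varepsilon$ and let $\varepsilon\to0$. This shows that $\mu$ minimizes $J$ on $\mathcal M$ under the constraint $\iint\xi\,d\tilde\mu_t\,dt=b-a$. The infimum of $J$ is a convex function of the right-hand side of the constraint. It is finite at $b-a$, which is a relative interior point of its domain $T\operatorname{co}\Phi^y$. It therefore has a subgradient $\eta$ there.

With $q=P+\eta$, the family $\mu$ minimizes $\iint(L-\langle q,\xi\rangle)\,d\tilde\mu_t\,dt$ on all of $\mathcal M$. To conclude, replace $\mu_t$, on an arbitrary measurable set of times, by the unit mass at a point of a countable dense subset of $\Phi^y$.

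(ii) Put $d_j=v_{j+1}-v_1$ and $g_j=\delta_{j+1}-\delta_1$ for $j=1,2$. If the claim fails then, after relabelling, there is a set $E$ of positive measure on which $v_1,v_2,v_3$ are bounded, $p_1,p_2,p_3\ge2\kappa>0$, and

$$\Gamma:=\langle g_1,d_2\rangle-\langle g_2,d_1\rangle>0.$$

Let $t_0\in E\cap(0,T)$ be a Lebesgue point of the functions $\chi_Ed_j$ and $\chi_Eg_j$. For $\alpha\in\mathbb R^{n+1}$ with $\sum|\alpha_l|=1$, define

$$\varphi_1(s)=\sum_{l=1}^{n+1}\alpha_l\cos2\pi ls,\qquad \varphi_2(s)=\sum_{l=1}^{n+1}\alpha_l\sin2\pi ls,\qquad \zeta_j(s)=\int_0^s\varphi_j .$$

For $t\in[t_0,t_0+h]$, let $\sigma_t$ transfer the signed mass $\kappa\chi_E(t)\varphi_j((t-t_0)/h)$ from $v_1$ to $v_{j+1}$, $j=1,2$. Let $\sigma_t=0$ for other $t$. The condition $z(t_0+h)=0$ consists of $n$ homogeneous linear equations in $\alpha$, so we can satisfy it for each $h$. Then $z=O(h)$, and $z$ vanishes outside $[t_0,t_0+h]$.

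Adding (2) for $\sigma$ and for $-\sigma$ gives $Q(\sigma)\ge-o(h^2)$. On the other hand, uniformly in $\alpha$,

$$\frac{Q(\sigma)}{\kappa^2h^2}=\sum_{i,j}\langle g_i,d_j\rangle(t_0)\int_0^1\varphi_i\zeta_j\,ds+o(1)=-\Gamma(t_0)\sum_l\frac{\alpha_l^2}{4\pi l}+o(1).$$

This is a contradiction. ∎

The relations in Lemma 1 involve measurable functions, and we shall have them only on a set of positive measure. The next lemma nevertheless allows us to differentiate them any number of times. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

**Lemma 2.** *Let $M$ be a smooth manifold, and let $Y,F:M\to\mathbb R^N$ and $G:M\to\mathbb R^{N'}$ be smooth. Let $\eta:[0,T]\to\mathbb R^N$ be absolutely continuous and $\gamma:E\to M$ measurable, where $E\subset[0,T]$ has positive measure. Suppose that*

$$\eta=Y(\gamma),\qquad\eta'=F(\gamma),\qquad G(\gamma)=0\qquad\text{a.e. on }E.$$

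*Then there is a smooth curve $\hat\gamma:(-\varepsilon,\varepsilon)\to M$ such that $(Y\circ\hat\gamma)'-F\circ\hat\gamma$ and $G\circ\hat\gamma$ are flat at $0$.*

**Proof.** Among the embedded submanifolds that contain $\gamma(t)$ for a set of times of positive measure, choose one of least dimension $d$. Replace $M$ by it and $E$ by that set of times. We may shrink $M$ and $E$ further as long as $E$ keeps positive measure, so we work in one chart and take $\gamma$ bounded. We use two facts.

(a) *A smooth function $\phi$ with $\phi(\gamma)=0$ a.e. on $E$ is flat at $\gamma(t)$ for a.e. $t\in E$.* Indeed, a zero of finite order lies on one of the countably many hypersurfaces $\{\partial^\beta\phi=0,\ \nabla\partial^\beta\phi\ne0\}$. By the minimality of $d$, the curve $\gamma$ meets each of them for a null set of times.

(b) *For a.e. $t\in E$ and all small $\varepsilon=2^{-j}$, there is $t_j\in E$ with*

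$$\varepsilon^{d+2}/3\le|t_j-t|\le\varepsilon,\qquad|\gamma(t_j)-\gamma(t)|\le\sqrt d\,\varepsilon.$$

Indeed, the graph of $\gamma$ meets $O(\varepsilon^{-d-1})$ dyadic cubes of side $\varepsilon$ in $\mathbb R^{1+d}$. Call a cube light if the graph spends a time less than $\varepsilon^{d+2}$ in it. The total time spent in light cubes is $O(\varepsilon)$. By the Borel–Cantelli lemma, for a.e. $t$ the cube containing $(t,\gamma(t))$ is not light when $j$ is large. That cube contains a suitable point $(t_j,\gamma(t_j))$.

After shrinking, the hypotheses hold everywhere on $E$, and $dY$ has the same rank $r$ at all the points $\gamma(t)$. We may also suppose that $r$ components of $Y$, denoted by $u$, are part of a coordinate system $(u,w)$ on $M$. Let $F^0$ consist of the corresponding components of $F$. The rank condition gives $\partial_wY=0$ at $\gamma(t)$. By (a), $\partial_wY$ is flat there for a.e. $t$.

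Write $\gamma=(u,w)$. For a.e. $t$ and the times $t_j$ of (b), it follows that

$$Y(u(t_j),w(t_j))-Y(u(t_j),w(t))=O(\varepsilon^{d+3})=o(|t_j-t|).$$

Since $u(\cdot)$ consists of components of $\eta$, we obtain

$$\eta(t_j)-\eta(t)=(\partial_uY\,F^0)(\gamma(t))\,(t_j-t)+o(|t_j-t|).$$

Thus $F-\partial_uY\,F^0$ vanishes at $\gamma(t)$ for a.e. $t\in E$. By (a), there is a point at which this function and $G$ are both flat. Take for $\hat\gamma$ the solution of $u'=F^0(u,w)$, $w'=0$ that starts at this point. ∎

**Lemma 3.** *Let $\mathcal O\subset\mathbb R^d$ be open, let $\mathcal W$ be a finite-dimensional vector space, and let $\Psi:\mathcal O\times\mathcal W\to\mathbb R^N$ be smooth, with $d<N$. Suppose that $\Psi(\omega,\cdot)$ is affine and onto for every $\omega$. Then $\Psi(\cdot,W)$ has no zero for a.e. $W$.*

**Proof.** The set $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim\mathcal W$. Its projection on $\mathcal W$ is therefore null. ∎

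## MAIN RESULT

We consider two finite-dimensional spaces of perturbations

$$W(t,x,\xi)=U(t,x)+\langle A(t,x),\xi\rangle.$$

- In $\mathcal W_1$, $U=\langle c(t),x\rangle$ and $A=B(t)x$. The entries of the vector $c$ and of the skew-symmetric matrix $B$ are polynomials of degree at most $3n+2$.
- In $\mathcal W_2$, $U$ and the components of $A$ are products of $e^{-|x|^2}$ with polynomials in $x$ of degree at most $3n+2$.

"Almost every" refers to Lebesgue measure on these spaces. In particular, the perturbations obtained can be arbitrarily small.

**Theorem 3.** *Let $L$ satisfy* (H) *and* (S). *Then almost every $W\in\mathcal W_1$ has the following property. For all $a,b$, for every relaxed solution of the problem with integrand $L+W$, and for a.e. $t$, the velocities of each optimal decomposition of $x'(t)$ are collinear. In particular, $x$ is the trajectory of a relaxed solution with at most two active velocities, and $\nu\le2$.*

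*If $\Phi=\mathbb R^n$ and $L$ is differentiable in $\xi$, the same is true for almost every $W\in\mathcal W_2$.*

**Proof.** *Step 1: a countable family of manifolds, independent of $W,a,b$.* Fix an integer $R\ge n+2$. Let $\Phi_R=\{\xi\in\Phi:|\xi|\le R\}$, and define $\Phi_R^y$ as $\Phi^y$ was defined, with $\Phi_R$ in place of $\Phi$. These sets increase to $\Phi^y$ as $R\to\infty$. In the case of $\mathcal W_2$, omit the variable $y$ throughout and read $\Phi_R$ for $\Phi_R^y$.

Let $D$ be the set of $(y,t,x,v)$, with $|x|\le R$, having the following property: among the decompositions of $v$ into $R$ velocities of $\Phi_R^y$, there is one of least cost whose first three velocities are not collinear. By Theorem 1, $D$ is definable, and we can choose such a decomposition $(\lambda_i,V_i)$ as a definable function on $D$. The functions

$$d_j=V_{j+1}-V_1,\qquad g_j=L_x(t,x,V_{j+1})-L_x(t,x,V_1)\qquad(j=1,2),$$

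$$\Delta=\sum_i\lambda_iL_x(t,x,V_i),\qquad\Gamma=\langle g_1,d_2\rangle-\langle g_2,d_1\rangle$$

are definable on $D$, and $d_1,d_2$ are linearly independent.

Let $\Sigma$ be the set of $(y,t,x,v,q)\in D\times\mathbb R^n$ such that every $V_i$ minimizes $L(t,x,\xi)-\langle q,\xi\rangle$ on $\Phi_R^y$. By Theorem 1, $\Sigma$ is a finite union of manifolds $M$ on which $d_j,\Delta,\Gamma$ are analytic and the projection onto $(y,t,x)$ has constant rank.

The fibres of this projection have dimension at most $n$. To see this, let $(v,q)$ and $(\bar v,\bar q)$ lie in one fibre, and let $\ell,\bar\ell$ be the costs of the chosen decompositions. Then

$$\ell-\langle q,v\rangle\le\bar\ell-\langle q,\bar v\rangle,\qquad \bar\ell-\langle\bar q,\bar v\rangle\le\ell-\langle\bar q,v\rangle,$$

so $\langle q-\bar q,v-\bar v\rangle\ge0$. Every tangent vector $(\dot v,\dot q)$ to the fibre therefore satisfies $\langle\dot v,\dot q\rangle\ge0$. Hence $(\dot v,\dot q)\mapsto\dot v+\dot q$ is injective on the tangent space.

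Consequently $M$ is covered by countably many charts $(u,w)$ in which $u$ consists of some of the $2n+1$ coordinates $(y,t,x)$, and $w$ has at most $n$ components.

*Step 2: the equations satisfied when the conclusion fails.* Suppose that it fails for some $W,a,b$ and some relaxed solution, and put $y=(b-a)/T$. For a suitable $R\ge m$, there is a set $E$ of positive measure on which $(y,t,x(t),x'(t))\in D$ and the active velocities lie in $\Phi_R^y$. On $E$, replace the weights and velocities by $(\lambda_i,V_i)$. This leaves $x$ unchanged and does not increase the cost, so it gives another relaxed solution.

Apply Lemma 1 to this solution and to $L+W$. Denote the multiplier by $\tilde q$, and put

$$q(t)=\tilde q(t)-A(t,x(t)),\qquad \mathcal E=U_x-A_t,\qquad \Omega_{ij}=\partial_{x_i}A_j-\partial_{x_j}A_i.$$

For a.e. $t\in E$, the point $\gamma(t)=(y,t,x(t),x'(t),q(t))$ lies in $\Sigma$, and

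$$q'-\Delta-\mathcal E-\Omega v=0,\qquad \Gamma+\langle\Omega d_1,d_2\rangle=0,\tag{3}$$

where $v=x'$. After shrinking $E$, the curve $\gamma$ stays in one manifold $M$.

In the case of $\mathcal W_2$, assume for now that $x'\neq0$ on a subset of $E$ of positive measure. Replace $E$ by this subset and $M$ by $M\cap\{v\ne0\}$.

We apply Lemma 2 with $Y=(y,t,x,q)$. It gives a smooth curve $\hat\gamma(s)$ in $M$ that satisfies (3) and

$$(y,t,x)'=(0,1,v)\tag{4}$$

up to errors that are flat at $s=0$. Primes now denote $d/ds$.

*Step 3: counting Taylor coefficients.* Put $k=3n+2$ and fix one of the charts of Step 1. To $\omega=(u_0,w_0,\dots,w_k)$, with $(u_0,w_0)$ in the chart, associate a germ of a curve $\gamma_\omega$ as follows. Its component $w$ is $\sum w_js^j$. Its component $u$ starts at $u_0$ and solves those equations of (4) that belong to the coordinates $u$. This construction does not involve $W$.

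Let $\mathcal O$ be the open set of $\omega$ for which $t'(0)\ne0$ along $\gamma_\omega$. In the case of $\mathcal W_2$, require also $x'(0)\neq0$. Let $\Psi(\omega,W)\in\mathbb R^{(n+1)k}$ list the Taylor coefficients of orders $0,\dots,k-1$ of the left-hand sides of (3) along $\gamma_\omega$.

In a chart containing $\hat\gamma(0)$, the curve $\hat\gamma$ agrees up to order $k$ with some $\gamma_\omega$, $\omega\in\mathcal O$. Hence $\Psi(\omega,W)=0$. Moreover,

$$\dim\mathcal O\le 2n+1+n(k+1)<(n+1)k.$$

There are countably many choices of $R$, $M$ and the chart. By Lemma 3, $W$ thus belongs to a null set independent of $a,b$, provided that the affine map $\Psi(\omega,\cdot)$ is onto.

For this it suffices to show that the expansions of $\mathcal E$ and of the skew-symmetric matrix $\Omega$ along $\gamma_\omega$ can be prescribed up to order $k-1$. Indeed, the choice

$$\Omega=\beta(s)\,\frac{d_2d_1^{\top}-d_1d_2^{\top}}{|d_1|^2|d_2|^2-\langle d_1,d_2\rangle^2}$$

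gives $\langle\Omega d_1,d_2\rangle=\beta(s)$, and $\mathcal E$ then adjusts the first equation of (3).

In $\mathcal W_1$ we have $\Omega=-2B(t)$ and $\mathcal E=c(t)-\frac{dB}{dt}x$. Since $t'(0)\ne0$, we can choose first $B$ and then $c$.

In $\mathcal W_2$, regard $A$ as a 1-form, so that $\mathcal E=dU$ and $\Omega=dA$. Take local coordinates $X$ in which $x(s)=(s,0,\dots,0)$. Prescribed components $\mathcal E_j(s)$ and $\Omega_{ij}(s)$ along this axis are realized by

$$U=\int_0^{X_1}\mathcal E_1+\sum_{j>1}\mathcal E_j(X_1)X_j,\qquad A=\sum_{j>1}\Bigl(\int_0^{X_1}\Omega_{1j}\Bigr)dX_j+\sum_{1<i<j}\Omega_{ij}(X_1)X_i\,dX_j.$$

Some element of $\mathcal W_2$ has the same derivatives up to order $k$ at $x(0)$, and it serves equally well.

*Step 4: the remaining case for $\mathcal W_2$.* Suppose that $x'=0$ a.e. on $E$. By Lemma 1, $V_1$ minimizes $L-\langle q,\cdot\rangle$ on all of $\mathbb R^n$. Thus $q(t)=S(t,x(t))$ a.e. on $E$, where

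$$S(t,x)=L_\xi(t,x,V_1(t,x,0)).$$

By Theorem 1, the set $\{(t,x):(t,x,0)\in D\}$ is a finite union of manifolds on which $S,\Delta,\Gamma,d_j$ are analytic. Cover them by countably many pieces, from each of which these functions extend smoothly to an open subset of $\mathbb R^{1+n}$, with $d_1,d_2$ still independent. None of this depends on $W$.

At almost every $t\in E$ for which $(t,x(t))$ lies in a given piece, we have $q'=S_t+S_xx'=S_t$. Then (3) becomes

$$S_t-\Delta-U_x=0,\qquad\Gamma+\langle\Omega d_1,d_2\rangle=0.\tag{5}$$

For fixed $t$, these are $n+1$ equations in the $n$ unknowns $x$. Their left-hand side is an affine and surjective function of $W$. By Lemma 3, they have no solution for a.e. $W$.

The set of $(t,W)$ for which (5) has a solution is $\sigma$-compact, so Fubini's theorem applies. For a.e. $W$, (5) is solvable only for a null set of $t$. Since $E$ has positive measure, $W$ again belongs to a null set independent of $a,b$. ∎

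We do not know whether (S) can be replaced by smoothness in Theorem 3. It can be if the perturbation is allowed to be nonlinear in $\xi$. Let $\mathcal W_3$ be the space of functions $e^{-|\xi|^2}P(t,x,\xi)$, where $P$ is a polynomial of degree at most $2n+1$ in $t$, at most $2n+1$ in $\xi$, and at most one in $x$. These perturbations preserve concavity in $x$.

**Theorem 4.** *Let $\Phi=\mathbb R^n$, and let $L$ be of class $C^\infty$ and satisfy* (H). *For almost every $W\in\mathcal W_3$ and all $a,b$, every solution of* (PR′) *with integrand $L+W$ has at most two distinct active velocities for a.e. $t$.*

**Proof.** Write $\Lambda=L+W$. Suppose that on a set of positive measure a solution has exactly $m$ distinct active velocities, where $3\le m\le n+1$. Merge equal velocities and relabel. Let $M$ be the manifold of points $(t,x,q,p_1,\dots,p_m,v_1,\dots,v_m)$ with $0<t<T$, positive weights of sum one, and distinct $v_i$.

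By Lemmas 1 and 2, some smooth curve in $M$ satisfies, up to flat errors, the equations $t'=1$, $x'=\sum p_iv_i$ and

$$\begin{gathered}q'=\sum_ip_i\Lambda_x(t,x,v_i),\qquad \Lambda_\xi(t,x,v_i)=q\quad(1\le i\le m),\\ \Lambda(t,x,v_i)-\Lambda(t,x,v_1)=\langle q,v_i-v_1\rangle\quad(2\le i\le m),\qquad\text{(G) for }\Lambda.\end{gathered}\tag{6}$$

Put $f=n+mn+m-1$ and $k=2n+2$. Then (6) consists of $f+1$ scalar equations. Let $\omega$ consist of $t(0)$, $x(0)$, the Taylor coefficients of $q$ up to order $k$, and those of the weights and velocities up to order $k-1$. Together with $t'=1$ and $x'=\sum p_iv_i$, these data determine the coefficients of orders less than $k$ in (6). This defines $\Psi(\omega,W)\in\mathbb R^{(f+1)k}$, while $\omega$ has only $2n+1+fk<(f+1)k$ components. By Lemma 3, it remains to show that $\Psi(\omega,\cdot)$ is onto.

Write $W=\sum_{j<k}(t-t(0))^jW_j(x,\xi)$. Polynomials of degree $2m-1\le2n+1$ interpolate arbitrary values and gradients at $m$ distinct points. Hence the value and the first derivatives of $W_j$ at the points $(x(0),v_i(0))$ can be prescribed. Choosing $W_0,W_1,\dots$ in turn, we can prescribe the expansions of $W$, $W_\xi$ and $W_x$ up to order $k-1$ along each of the $m$ curves $(t(s),x(s),v_i(s))$.

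The values of $W$ and $W_\xi$ adjust the two middle groups of equations in (6). A multiple of $v_3-v_1$, added to $W_x$ along the second curve, adjusts (G). Finally, one vector added to $W_x$ along all the curves adjusts the equation for $q'$ without affecting (G). ∎

In [12, Theorem 5], existence is obtained for integrands of product type whose convex envelope $L^{**}$ in $\xi$ is locally constant where it differs from $L$. Theorem 3 yields a generic statement that requires less flatness and no product structure.

**Theorem 5.** *Let $\Phi=\mathbb R^n$. Let $L$ satisfy* (H) *and* (S) *and be differentiable in $\xi$, and let $L\ge\psi(|\xi|)-\beta|x|$ with $\psi$ convex, increasing and superlinear. Suppose that each $\xi$ with $L^{**}(t,x,\xi)<L(t,x,\xi)$ is the centre of a two-dimensional disc on which $L^{**}(t,x,\cdot)$ is affine. Then, for almost every $W\in\mathcal W_2$, Problem* (P) *with integrand $L+W$ has a solution for all $a,b$.*

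**Proof.** Since $U$ and $A$ are bounded, $L+W$ has a lower bound of the same kind as $L$. Hence (PR′) has a solution, and every vector has an optimal decomposition, whose cost for $L$ is $L^{**}$ [8, Chap. IX].

If $L^{**}<L$ at $\xi$, write $\xi$ as the barycentre of a triangle in the disc and decompose each vertex optimally. The result is an optimal decomposition of $\xi$ that is not collinear. By Theorem 3, $L^{**}=L$ a.e. along the relaxed trajectory, which therefore solves (P). ∎

We turn to the unperturbed autonomous problem. The next proof uses changes of time as in [5], and collects the time spent at rest as in the scalar theory [3, 9], to which the case $n=1$ belongs.

**Theorem 6.** *Let $L$ satisfy* (H), *be independent of $t$ and be concave in $x$. If a relaxed solution exists, then $\nu\le n$.*

**Proof.** Take a solution of (PR′) whose active velocities are affinely independent. Let $E$ be the set where all $n+1$ are active. On $E$, let $c_i(t)$ be the barycentric coordinates of the origin, so that $\sum c_i=1$ and $\sum c_iv_i=0$. The numbers $s$ with $p_i+sc_i\ge0$ for all $i$ form an interval with end points $s_-\in[-1,0)$ and $s_+\in(0,+\infty]$. Put $E_1=\{t\in E:s_+<\infty\}$ and $E_2=E\setminus E_1$. On $E_2$ all the $c_i$ are non-negative.

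Adding a constant, we may assume $L(x(t),\cdot)\ge0$. On $E_1$, the vector $p$ is a convex combination of $p+s_-c$ and $p+s_+c$. By Theorem 2, there is a measurable choice $s(t)\in\{s_-,s_+\}$ that preserves the integrals over $E_1$ of both the total weight and the cost. Put $s=s_-$ on $E_2$. Set $\tilde p_i=p_i+sc_i$ on $E$ and $\tilde p_i=p_i$ elsewhere.

At most $n$ of the $\tilde p_i$ are non-zero, and $\sum\tilde p_iv_i=x'$. Take $\int_0^t\sum\tilde p_i$ as the new time and normalize the weights. This is legitimate because $x'=0$ wherever $\sum\tilde p_i=0$. We obtain a trajectory from $a$ to $b$ with the same image and at most $n$ active velocities. The time saved and the cost saved are, respectively,

$$\tau=\int_{E_2}|s_-|\,dt\qquad\text{and}\qquad\int_{E_2}|s_-|\rho\,dt,\quad\text{where }\rho=\sum_ic_iL(x,v_i).$$

If $\tau=0$ we are done. Otherwise, choose $t_0\in E_2$ such that $\tau\rho(t_0)$ is at most the cost saved. Consider the closed polygon that starts at $x(t_0)$ and follows each $v_i(t_0)$ for the time $\tau c_i(t_0)$. Consider also the polygon that takes the same sides in reverse order. Corresponding sides are symmetric about $x(t_0)$. By concavity, the mean of the two costs is at most $\tau\rho(t_0)$. Inserting the cheaper polygon restores the duration $T$ without exceeding the original cost. ∎

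The three examples below are variants of Bolza's example, with $T=1$. In each of them $L$ is a polynomial, concave in $x$, and (H) and (S) hold.

**Example 1** (*$\nu=n+1$ occurs, and $B$ cannot be omitted from $\mathcal W_1$*). Let $\Phi$ be the set of vertices of a simplex with $0$ in its interior, and let $L=-2t\langle x,\xi\rangle$. Take $W=\langle c(t),x\rangle$ with $c$ small, and put $a=-c(0)/2$, $b=-c(1)/2$. After an integration by parts, the relaxed cost is $\int_0^1|x+c/2|^2dt$ plus a constant. The only minimizer is $x=-c/2$. Its velocity is interior to the simplex, so all $n+1$ vertices are active.

**Example 2** (*two cannot be replaced by one for $\mathcal W_1$*). Let $\Phi=\{-1,1\}\times\mathbb R^{n-1}$, $L=|\xi|^2-2t\langle x,\xi\rangle$ and $a=b=0$. Write $x=(x_1,z)$. For $W\in\mathcal W_1$, the relaxed problem is to minimize

$$\int_0^1\bigl(1+|x|^2+|z'|^2+\langle c,x\rangle+\langle Bx,x'\rangle\bigr)\,dt\qquad\text{subject to }|x_1'|\le1.$$

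Let $(0,\beta)$ be the first row of $B$. An integration by parts removes $x_1'$, and the terms containing $x_1$ become $x_1^2-2x_1f$, where

$$2f=\langle\beta',z\rangle+2\langle\beta,z'\rangle-c_1.$$

For small $W$ the functional is strictly convex and coercive in $(x_1,z)\in L^2\times H^1_0$, so it has a unique minimizer. Comparison with $x=0$ and the Euler equation for $z$ bound $z,z',z''$ uniformly. Hence $f$ and $f'$ tend uniformly to zero with $W$.

Now $x_1$ minimizes $\int(x_1-f)^2$ among the 1-Lipschitz functions that vanish at $0$ and $1$. It is therefore the truncation of $f$ between $\pm\min(t,1-t)$. Near $t=1/2$ we get $|x_1'|=|f'|<1$, so $x'\notin\Phi$. Thus $\nu=2$ for every small $W\in\mathcal W_1$, in every dimension.

**Example 3** (*Theorem 6 is sharp*). Let $\Phi$ be the standard basis of $\mathbb R^n$, and let $a=0$, $b=(1/n,\dots,1/n)$ and $L=-n\langle x,\xi+b\rangle^2$. The weight of the $i$th basis vector is $x_i'$, and $\sum x_i=t$. Integrating by parts, we find that the relaxed cost is

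$$-n\sum_i\int_0^1\Bigl(x_i+\frac tn\Bigr)^2x_i'\,dt=\int_0^1|x-tb|^2\,dt-\frac4{3n}.$$

The only minimizer is $x=tb$, so $\nu=n$.
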